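# Robust Holonomic Curve Fitting with Randomly Placed Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider robust curve fitting when the equation of the curve is unknown. A sequence is *holonomic of complexity $d$* if it obeys a nontrivial linear recurrence of order at most $d$ whose coefficients are polynomials of degree at most $d$ in the index. Equally spaced samples of polynomials, rational functions and sums of exponentials are of this form, as are many special functions and counting sequences. We are given $N$ consecutive terms of such a sequence, lying in $[-1,1]$. Each term is an outlier independently with probability at most $1/2-\varepsilon$, in which case its value is arbitrary. The other terms have error at most $\delta$.**

**We give a randomized polynomial-time algorithm that estimates all but a $\gamma$ fraction of the terms with average error $O(\delta/\varepsilon)$, provided $N\ge (d/\varepsilon\gamma)^C$ for a large absolute constant $C$. The number of samples does not depend on $\delta$, and nothing is assumed about poles, frequencies, growth rates or the size of the coefficients. If the terms are rational, the inliers are exact, and the two extreme coefficients of the recurrence do not vanish at the indices used, we recover every term exactly from $(d/\varepsilon)^{O(1)}$ samples.**

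***Index Terms*—Error-correction; Robust regression; Holonomic sequences; Rational functions.**

## I. Introduction

Arora and Khot [AK03] asked how to fit a polynomial to noisy data containing outliers. Guruswami and Zuckerman [GZ16] adapted the Welch-Berlekamp decoder [WB86] to tolerate randomly placed outliers at rate about $1/\log d$ for degree $d$. Kane, Karmalkar and Price [KKP17] reached every rate below $1/2$. In these works the curve comes from a known linear space. Many curves have unknown poles, drifting frequencies or unknown growth rates, and then the space must be learned too.

A standard class containing such curves is that of *holonomic* sequences [Sta80], [Zei90]. We say that $x_1,\dots,x_N$ has *complexity $d$* if there are real polynomials $a_0,\dots,a_d$ of degree at most $d$, not all zero, with
$$a_0(t)x_t+a_1(t)x_{t+1}+\dots+a_d(t)x_{t+d}=0\qquad(1\le t\le N-d).\tag{1}$$
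Equally spaced samples of an algebraic polynomial, trigonometric polynomial or rational function of degree $d$ have complexity $O(d)$. The class is closed under sums and products. It includes factorials, binomial sums, Taylor coefficients of algebraic functions, and Bessel functions and classical orthogonal polynomials as functions of their index.

Given clean data, one finds (1) by linear algebra [SZ94]. Outliers are a serious obstacle, since each one spoils up to $d+1$ equations. RANSAC [FB81] would look for unspoiled equations, and a Welch-Berlekamp error locator would cancel the spoiled ones. But at a constant outlier rate and $d\gg\log N$, typically *every* equation is spoiled.

We study the following problem. The unknown $x\in[-1,1]^N$ has complexity $d$. Each index joins the outlier set $\mathcal O$ independently with probability at most $1/2-\varepsilon$. An adversary who knows $x$ and $\mathcal O$ then chooses the data.

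**Input:** $d,\varepsilon,\gamma,\delta$ and $y\in[-1,1]^N$, where $|y_t-x_t|\le\delta$ for $t\notin\mathcal O$.

**Output:** A vector $\tilde x$ close to $x$ on all but a $\gamma$ fraction of the indices.

**Theorem 1.** *(Informal) If $N\ge(d/\varepsilon\gamma)^C$, then in time $\mathrm{poly}(N,\log(1/\delta))$ one can find, with high probability, a vector $\tilde x$ whose average error on some set of at least $(1-\gamma)N$ indices is $O(\delta/\varepsilon)$.*

**Theorem 2.** *(Informal) In the same outlier model, suppose that $x$ is rational, the inliers are exact, and the first and last coefficients of the recurrence vanish at none of the indices where it is imposed. If $N\ge(d/\varepsilon)^{C'}$, then all of $x$ can be recovered exactly in polynomial time, with high probability.*

The main point is that $N$ does not depend on $\delta$. Theorem 2 relies on this. Recovering $x_t=t!+1$ takes about $N\log N$ bits of precision, so even a requirement $N\ge\log(1/\delta)$ would be useless.

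Several of the restrictions are forced. At outlier rate $1/2$, two constant sequences cannot be told apart. If the outlier positions are adversarial, exact recovery fails at rate about $1/d$, because the indicator of a residue class modulo $d$ has complexity $d$. Theorem 1 needs an exceptional set, because for tiny $\theta$ the rational function $\theta/(\theta+(t-t_0)^2)$ is negligible except at $t_0$, which may be an outlier.

Other limitations come from our method. The exponent is large: for fixed $\varepsilon,\gamma$ our unoptimized proof of Theorem 1 uses $\tilde O(d^{54})$ samples. Its output is a vector of values, which need not itself satisfy a recurrence. For polynomials, [KKP17] gives a uniform error bound from far fewer samples.

*Earlier Work:* The result of [KKP17] was extended to several variables in [ABB+24]. Both papers repeatedly fit a residual, as we do. They use linearity and Bernstein-Markov inequalities, which already fail for rational functions. Kaltofen and Yang [KY13] gave numerical methods for rational functions with outliers and small relative noise.

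More is known for sums of exponentials, that is, for constant coefficients in (1). With exact inliers, algebraic decoders handle worst-case error rates of about $1/d$ [CKP12], [KP14]. Convex programs handle corruptions under incoherence or frequency separation [CC14], [FTWZ16]. Separation is unnecessary for noise that is bounded in $\ell_2$ [CKPS16], [CCSW26] or Gaussian [Ost24].

The closest result is that of Chen and De [CD20]. They tolerate random outliers at any rate below $1/2$, given query access to a sparse Fourier series whose coefficients are above the noise level. Our Lemmas II.8 and II.13 are variants of their $\ell_1$ decoding argument. We know of no earlier polynomial-time algorithm for recurrences of growing order with unknown polynomial coefficients at a constant outlier rate, even with exact inliers.

## II. Fitting a holonomic sequence to noisy data

Logarithms are to base 2, and $0<\varepsilon,\gamma<1/2$. By enlarging $\mathcal O$ at random, we may assume that the outlier probability is exactly $\rho=1/2-\varepsilon$. We divide the data by $\delta$. Thus inliers have error at most 1, and $|x_t|,|y_t|\le2^B$ with $B=\lceil\log(1/\delta)\rceil$.

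Finite sequences are extended by zero to $\mathbb Z$. Let $(Sz)_t=z_{t+1}$. An *operator of complexity $d$* is an expression $\sum_{j=0}^d a_j(t)S^j$ with real polynomials $a_j$ of degree at most $d$. We write $L$ for the unknown operator in (1). A *line* is a real affine function of $t$.

With $C_0$ a large absolute constant, put
$$K=4d,\quad \Lambda=\lceil C_0K\log N\rceil,\quad R=20\Lambda,\quad s=1000K^2R^3,\quad \eta=\varepsilon/(9s).$$
Let $M$ be the least multiple of $8R$ that is at least $C_0\eta^{-2}\log N$, and put
$$n=3K^2M,\quad \Delta=C_0K^2n^3,\quad q=\Big\lceil\frac{500n}{\gamma}\Big\rceil,\quad \sigma=\Big\lceil\frac{C_0d^2\log N}{\gamma}\Big\rceil,\quad \beta=\frac{72K^2\Delta}{N}.$$
The product $N\beta q\sigma$ is at most polynomial in $d/\varepsilon\gamma$ and $\log N$. So for large enough $C$, the hypothesis $N\ge(d/\varepsilon\gamma)^C$ gives
$$11\beta q\sigma\le1/4.\tag{2}$$
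In particular $11\beta q\le\gamma/8$ and $n\le\gamma N/100$. We choose $C_0$ so that every factor $N^{O(K)}$ below is at most $2^\Lambda$.

A *block* is a set of $K$ consecutive integers. A *cell* is a set $J=[t_J-M/2,\,t_J+M/2)$ of $M$ consecutive indices. We identify a cell with $\mathbb Z_M$, write $\operatorname{avg}$ for the average over it, and put $\hat v(f)=\operatorname{avg}(v_te^{-2\pi ift/M})$. A function on a cell is *sparse* if it is real and has at most $s$ nonzero Fourier coefficients.

The *taper* of $J$ is $w_t=\cos^{10R}(\pi(t-t_J)/M)$. Its *core* is the set $|t-t_J|\le M/(12\sqrt R)$, whose size we call $M_0$. The core contains all points within $3K$ of $t_J$. The taper has at most $11R$ nonzero Fourier coefficients, and
$$w\ge\tfrac12\text{ on the core},\qquad w_t\le2^{-R}\text{ if }|t-t_J|\ge M/8,\qquad \sum_{t\in J}w_t\le\frac{M}{\sqrt{5R}}\le6M_0.$$

### A. Classical tools

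**Proposition II.1** (Landau's theorem [Con78])**.** *There is an absolute $c_1>0$ such that if $f$ is holomorphic on the disc of radius $r$ about $t$, then its image contains a disc of radius $c_1r|f'(t)|$.*

**Proposition II.2** (Contraction [LT91, Theorem 4.12])**.** *Let $\mathcal H\subset\mathbb R^M$ be bounded, let $\psi_t$ be 1-Lipschitz with $\psi_t(0)=0$, and let $\xi_t$ be independent uniform signs. Then $\mathbb E\sup_{h\in\mathcal H}|\sum\xi_t\psi_t(h_t)|\le2\,\mathbb E\sup_{h\in\mathcal H}|\sum\xi_th_t|$.*

The next lemma is a standard quantitative form of Ore's common multiple property [Ore33].

**Lemma II.3.** *For nonzero operators $L,L'$ of complexity $d$, there are nonzero operators $U,V$ of complexity $3d$ with $UL=VL'$. This product is nonzero and has complexity $K$.*

*Proof.* There are $2(3d+1)^2$ unknowns and only $(4d+1)^2$ homogeneous linear equations, so some solution has $(U,V)\ne(0,0)$. A product of nonzero operators is nonzero, as its top coefficient shows. Hence $U$, $V$ and $UL$ are all nonzero. ∎

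**Lemma II.4** (Ostrovskii [Ost24])**.** *Let $X$ be a shift-invariant space of sequences of dimension at most $k$, and let $b\ge1$ be an integer. There is a Laurent polynomial $\phi$ with exponents in $(-b,b)$, constant term at most $k/b$, and values in $[0,1]$ on the unit circle, such that $\phi(S)h=h$ for all $h\in X$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the restrictions of $X$ to $\{0,\dots,b-1\}$. For each $i$ we have $h_t=\sum_j\Pi_{ij}h_{t+j-i}$. Take $\phi(\zeta)=b^{-1}\sum_{i,j}\Pi_{ij}\zeta^{j-i}$. Its constant term is $\operatorname{tr}\Pi/b$, and on the unit circle it is a Rayleigh quotient of $\Pi$. ∎

### B. Informal description of idea

Suppose that we have an operator $L'$ of complexity $d$ that nearly annihilates $x$. Near a typical index, $x$ is then close to an exact solution $x'$ of $L'$. By Lemma II.3, the residual $z=x-x'$ has complexity $4d$, however small it is.

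We show that near a typical index such a sequence is almost sparse in the Fourier basis, once it is tapered and divided by a suitable exponential. An $\ell_1$ program therefore finds its leading $\Theta(\Lambda)$ bits despite the outliers. From the improved estimates we compute a better operator, again of complexity $d$. This step loses fewer bits than were gained, and the complexity never grows. So the same samples can be reused until we reach the noise level.

The decoder must be told the size and growth rate of $z$. We verify guesses for these with an error locator. As in [GZ16], it is a bounded nonnegative weight that discards points where the data disagree with the curve. Ours is required to have a flat spectrum instead of a low degree. Spectrally constrained weights are familiar in robust regression; see [CKMY21].

The last difficulty is that the atypical indices depend on the unknown $L$, and they move whenever $L'$ changes. Each round may therefore produce a few wrong estimates that we cannot identify, and there may be far more than $N$ rounds. We let an error bar shrink by only one bit at a time, and we periodically double all error bars. Wrong estimates then expire while correct ones advance. This resembles backtracking in noisy binary search [FRPU94].

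### C. Freezing the coefficients

Let $A=\sum a_j(t)S^j$ be a nonzero operator of complexity $K$, with symbol $a(t,\zeta)=\sum a_j(t)\zeta^j$. Let $\tilde a$ be the product of the distinct irreducible factors of $a$ that involve $\zeta$. The *singular points* of $A$ are the complex zeros of the nonzero $a_j$ and, if $\tilde a\neq1$, of the resultant of $\tilde a$ and $\partial_\zeta\tilde a$ in $\zeta$. There are at most $K(K+1)+K(2K-1)=3K^2$ of them.

An integer $c$ is *tame* for $A$ if no singular point is within distance $\Delta$ of it. Given $c$, write
$$W_j=[c-jn,\,c+jn],\qquad P(\zeta)=a(c,\zeta),\qquad |P|_r=\sum_j|a_j(c)|r^j.$$
We prove the following lemma in the appendix.

**Lemma II.5.** *Let $c$ be tame for $A$, and let $t\in\mathbb C$ satisfy $|t-c|\le100n^2$. Then $|a_j(t)|\le2|a_j(c)|$ for all $j$. Moreover $|a(t,\zeta)|\le2|P(\zeta)|$ whenever $\zeta\neq0$ and $\big|\ln|\zeta/\lambda|\big|\ge1/n$ for all nonzero roots $\lambda$ of $P$.*

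This lets us treat $A$ as a perturbation of $P(S)$, in the manner of the theory of exponential dichotomies [Cop78]. The roots of $P$ may be arbitrarily close to one another.

**Lemma II.6.** *Let $c$ be tame for $A$. Let $I\subseteq W_4$ be an interval, and let $I^-$ be $I$ without its first $K$ points. The following hold for real sequences.*

*(a) If $|f|\le2^g$ on $I$ for a line $g$ of slope $\log r$, then some $e$ satisfies $Ae=f$ on $I$ and $|e|\le2^{g+\Lambda}/|P|_r$ on $W_4$.*

*(b) If $Az=0$ on $I$, then there are at most $K$ lines $g_\nu$ such that $|z|\le\max_\nu2^{g_\nu}$ on $I^-$. For each $\nu$, every block in $I^-$ contains a point where $|z|\ge2^{g_\nu-\Lambda}$. (An empty maximum is zero.)*

*(c) If $Az=0$ and $|z|\le2^\ell$ on a cell $J\subseteq W_4$, for a line $\ell$, then $wz2^{-\ell}$ is uniformly within $2^{-18\Lambda}$ of a sparse function on $J$.*

*Proof.* Call $r>0$ *admissible* if $\big|\ln|r/\lambda|\big|\ge2/n$ for every nonzero root $\lambda$ of $P$. Every $r$ is within a factor $e^{4K/n}$ of an admissible value. Such a change alters $|P|_r$, and $r^{t-t'}$ for $t,t'\in W_4$, by a factor $e^{O(K)}$.

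Fix an admissible $r$. Let $X_r$ be the space of sequences with $\|f\|_r=\sup_t|f_t|r^{c-t}<\infty$. Suppose $\psi=\sum\psi_j\zeta^j$ is holomorphic on the annulus $\big|\ln|\zeta/r|\big|\le1/n$. By Cauchy's estimates, $\psi(S)$ acts on $X_r$ with norm at most $\sum|\psi_j|r^j\le3n\sup|\psi|$.

On this annulus $|\zeta-\lambda|\ge(r+|\lambda|)/(11n)$ for every root $\lambda$, so $|P(\zeta)|\ge(11n)^{-K}|P|_r$. Thus the real operator $G_r=(1/P)(S)$ inverts $P(S)$ on $X_r$ and has norm at most $n^{O(K)}/|P|_r$.

Let $D=1_I\cdot(A-P(S))$ and $\tilde A=P(S)+D$. Write $a(t,\zeta)=\sum_i(t-c)^iP_i(\zeta)$. Lemma II.5 and Cauchy's estimates give $|P_i/P|\le2(100n^2)^{-i}$ on the annulus. Hence
$$\|DG_r\|\le\sum_{i\ge1}(4n)^i\cdot6n\cdot(100n^2)^{-i}\le\tfrac12.$$
It follows that $\tilde A$ is invertible on $X_r$, with inverse
$$H_r=G_r\sum_{i\ge0}(-DG_r)^i,\qquad\|H_r\|\le n^{O(K)}/|P|_r.\tag{3}$$

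(a) Move $r$ to a nearby admissible value and take $e=H_r(1_If)$.

(b) The extreme nonzero coefficients of $\tilde A$ vanish at no integer. So we may redefine $z$ outside $I^-$ to satisfy $\tilde Az=0$ everywhere. It then grows at most exponentially in both directions.

The inadmissible $r$ form at most $K$ disjoint open intervals $(r_\nu^-,r_\nu^+)$, each with $r_\nu^+/r_\nu^-\le e^{4K/n}$. For an integer $p$ let $f^p=\tilde A(z1_{\ge p})$. This sequence is supported on $[p-K,p)$, and Lemma II.5 gives
$$\|f^p\|_r\le2|P|_r\max_{p\le u<p+K}|z_u|r^{c-u}.$$
Define $z^\nu=(H_{r_\nu^+}-H_{r_\nu^-})f^p$. Changing $p$ adds a finitely supported sequence to $z1_{\ge p}$, and adds that same sequence to every $H_rf^p$. So $z^\nu$ does not depend on $p$.

If no root modulus lies between two admissible radii, then $1/P$ has the same Laurent expansion at both. By (3), $H_rf^p$ is then the same for both. For large $r$ it equals $z1_{\ge p}$, and for small $r$ it equals $-z1_{<p}$. Telescoping gives $z=\sum_\nu z^\nu$.

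By (3), for every $t\in I^-$ and every block $[p,p+K)\subseteq I^-$,
$$|z^\nu_t|\le n^{O(K)}\max_{p\le u<p+K}|z_u|(r_\nu^+)^{t-u}.$$
Discard each $z^\nu$ that vanishes on $I^-$. For the others, let $g_\nu$ be the lowest line of slope $\log r^+_\nu$ with $K|z^\nu|\le2^{g_\nu}$ on $I^-$. This gives the upper bound. The lower bound is the last display, taken at a point $t$ where $K|z^\nu_t|=2^{g_\nu(t)}$.

(c) Scale so that $\ell(c)=0$. Choose an admissible $r$ within a factor $e^{4K/n}$ of $2^{\ell(c+1)}$, and write $G=G_r$. Use the construction above with $I$ equal to $J$ without its last $K$ points.

Let $f=1_IP(S)z$ and $z^0=z-Gf$. Then $\|f\|_r\le e^{O(K)}|P|_r$, and $P(S)z^0=0$ on $I$. Also $f=-Dz=-Dz^0-DGf$. Iterating this identity gives
$$z=\sum_{i=0}^R(-GD)^iz^0+G(-DG)^Rf.$$
The last term is at most $2^{\ell+\Lambda-R}$ on $J$.

We claim that, on $I$ shortened by $(i+1)K$ at each end, $(GD)^iz^0$ agrees with a sequence annihilated everywhere by $P(S)^{1+i(K+1)}$. Two observations prove this by induction.

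- If $P(S)^kh=0$, then $P(S)^{k+1}(t\,h)=0$. So applying $A-P(S)$ raises the required exponent by at most $K$. It also uses $K$ further points on the right.
- A solution of $P(S)h=h'$ on an interval agrees, except at the first $K$ points, with a solution on all of $\mathbb Z$. This gives the base case, and shows that applying $G$ raises the exponent by at most one.

Consequently, on $|t-t_J|\le M/4$, the sequence $z2^{-\ell}$ is within $2^{\Lambda-R}$ of some $h$ in a shift-invariant space of dimension at most $2K^2R$. In particular $|h|\le2$ there.

Take $\phi$ from Lemma II.4 with $b=M/(8R)$. Restrict $h$ to $|t-t_J|\le M/4$ and apply $\phi(S)^R$ cyclically on $J$. The result equals $h$ on $|t-t_J|\le M/8$, and its Fourier coefficients are bounded by $2\phi^R$. The values of $\phi$ at the $M$th roots of unity sum to at most $16K^2R^2$, so at most $32K^2R^2$ of them exceed $1/2$.

Keep only those frequencies, and call the result $h'$. Then $|h'|\le2M$ on $J$, and $|h'-h|\le2M2^{-R}$ on $|t-t_J|\le M/8$. Outside that range $w\le2^{-R}$. Hence the real part of $wh'$ is within $2^{-18\Lambda}$ of $wz2^{-\ell}$. It has at most $2\cdot11R\cdot32K^2R^2\le s$ frequencies. ∎

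### D. Assumptions on the noise

Until Section II-G we assume only the following about $\mathcal O$. On every cell, every real function $h$ satisfies
$$\big|\operatorname{avg}\big((1_{\mathcal O}-\rho)|h|\big)\big|\le\eta\|\hat h\|_1.\tag{4}$$

A *locator* for a subset $Y$ of a cell $J$ is a function $E:J\to[0,1/(1-\rho)]$ supported on $Y$. Its *bias* is the largest modulus of a Fourier coefficient of $E-1$. Minimizing the bias is a convex program. So there is a polynomial-time test that *accepts* $Y$ if some locator has bias at most $6\eta$, and rejects if none has bias at most $7\eta$.

**Lemma II.7.** *If $Y\supseteq J\setminus\mathcal O$, then $Y$ is accepted. If $Y$ is accepted and $v\ne0$ is sparse, then $|v_t|\ge\|v\|_\infty/M$ for some $t\in Y\setminus\mathcal O$.*

*Proof.* Apply (4) to $h=1$ and to $h=1+\cos(2\pi ft/M+\theta)$. This shows that the Fourier coefficients of $1_{\mathcal O}-\rho$ are at most $3\eta$. Hence $1_{J\setminus\mathcal O}/(1-\rho)$ has bias at most $6\eta$.

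Now let $E$ have bias at most $7\eta$. We have $\|\widehat{v^2}\|_1\le\|\hat v\|_1^2\le s\operatorname{avg}(v^2)$. Using this and (4),
$$\operatorname{avg}(E1_{J\setminus\mathcal O}v^2)\ge\Big(1-7\eta s-\frac{\rho+\eta s}{1-\rho}\Big)\operatorname{avg}(v^2)\ge\varepsilon\operatorname{avg}(v^2)\ge\frac{\varepsilon\|v\|_\infty^2}{M}.$$
The claim follows since $E\le2$ and $M\ge2/\varepsilon$. ∎

Given a sequence $x'$, a cell $J$ and a line $\ell$, the procedure $\mathrm{Decode}(J,\ell)$ forms $b=w(y-x')2^{-\ell}$. It finds a real $v'$ that minimizes
$$\operatorname{avg}|b-v'|+\frac{\varepsilon}{2s}\|\widehat{v'}\|_1$$
to within $2^{-18\Lambda}$, and returns $\tilde x=x'+2^\ell v'/w$ on the core.

**Lemma II.8.** *If $z=x-x'$ and $\ell$ satisfy the hypotheses of Lemma II.6(c), then*
$$\sum_{t\in\mathrm{core}}2^{-\ell(t)}|\tilde x_t-x_t|\le\frac8\varepsilon\Big(M2^{-18\Lambda}+\sum_{t\in J}w_t2^{-\ell(t)}\Big).$$

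*Proof.* Let $v$ be the sparse approximation to $wz2^{-\ell}$. Put $h=v'-v$ and $\mu=2^{-18\Lambda}+\operatorname{avg}(w2^{-\ell})$. Then $\operatorname{avg}(1_{J\setminus\mathcal O}|b-v|)\le\mu$. The triangle inequality and (4) give
$$\operatorname{avg}|b-v'|-\operatorname{avg}|b-v|\ge\operatorname{avg}\big((1-2\cdot1_{\mathcal O})|h|\big)-2\mu\ge2\varepsilon\operatorname{avg}|h|-2\eta\|\hat h\|_1-2\mu.$$
Since $v$ is sparse and $|\hat h(f)|\le\operatorname{avg}|h|$, we also have
$$\|\widehat{v'}\|_1-\|\hat v\|_1\ge\|\hat h\|_1-2s\operatorname{avg}|h|.$$
As $\varepsilon/(2s)\ge2\eta$, the near-optimality of $v'$ yields $\varepsilon\operatorname{avg}|h|\le3\mu$. So $\operatorname{avg}|v'-wz2^{-\ell}|\le4\mu/\varepsilon$. Finally, $w\ge1/2$ on the core. ∎

### E. Convex programming based algorithm

Choose as many centers $c$ as possible, spaced $M_0$ apart, with $W_4\subseteq[1,N]$. Each center defines a *window*, and we let $T$ be their number. The *central cell* of a window is the cell with $t_J=c$. The cores of the central cells tile all but at most $10n$ indices, so $T\ge N/(2M_0)$.

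Four nonzero operators of complexity $K$ have at most $12K^2$ singular points in total. So all but at most $12K^2(2\Delta/M_0+1)\le\beta T$ centers are tame for all four.

A *stretch* consists of $2K+1$ consecutive cells. In each window, fix $K+1$ disjoint stretches on each side of the central cell, all inside $W_1$.

Each window keeps its own *record* $(m_t,\tau_t)$ for every $t\in W_4$. Here $m_t$ is an integer with $|m_t|\le2^B$, and $\tau_t\in[1,2^{B+1}]$ is a power of two. The record is *true* if $|m_t-x_t|\le\tau_t$. An operator $L'=\sum a'_j(t)S^j$ *fits* the window if
$$|(L'm)_t|\le N^6\sum_j|a'_j(t)|\tau_{t+j}\qquad\text{for all }t\in W_3.\tag{5}$$
This condition is not convex in $L'$, but it can be met efficiently.

**Lemma II.9.** *There is a randomized polynomial-time procedure* Fit *that takes a set of windows and returns a rational operator $L'$ of complexity $d$. If their records are all true and their centers are tame for $L$, then with probability at least $1-1/N$, the operator $L'$ is nonzero and fits them all.*

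*Proof.* Maintain numbers $\alpha_{j,t}$ for $0\le j\le d$ and $1\le t\le N$, initially equal to 1. They define a symmetric polytope $\mathcal P$ of operators. Its constraints are $|a'_j(t)|\le\alpha_{j,t}$ for all $j,t$, together with
$$|(L'm)_t|\le\sum_j\alpha_{j,t}\tau_{t+j}$$
for each given window and each $t$ in its $W_3$.

Call $(j,t)$ *live* if $\alpha_{j,t}>2^{-B-1}N^{-d-1}$. While some live pair has $\max_{\mathcal P}a'_j(t)\le\alpha_{j,t}/2$, halve $\alpha_{j,t}$. This takes polynomially many linear programs. At the end, each live pair has a witness in $\mathcal P$ with $a'_j(t)>\alpha_{j,t}/2$. Return a combination $L'$ of the witnesses with independent uniform coefficients in $\{1,\dots,N^3\}$.

There are at most $N^2$ witnesses, so $L'\in N^5\mathcal P$. Fix a live pair and the coefficients of all other witnesses. At most one value of the remaining coefficient gives $|a'_j(t)|<\alpha_{j,t}/4$. So with probability at least $1-1/N$, we have $|a'_j(t)|\ge\alpha_{j,t}/4$ for all live pairs.

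Normalize $L$ so that the largest $|a_j(t)|$ with $1\le t\le N$ is 1. The records are true, so $L\in\mathcal P$ whenever $\alpha_{j,t}\ge|a_j(t)|$ for all pairs. Each halving therefore preserves these inequalities.

An index $t$ in a given window is at distance at least 1 from all zeros of the nonzero $a_j$. Comparing linear factors gives $\max_j|a_j(t)|\ge N^{-d}$. So the live pairs contribute at least $N^{-d}$ to $\sum_j\alpha_{j,t}\tau_{t+j}$, while the other pairs contribute at most $N^{-d}$. This sum is thus at most $8\sum_j|a'_j(t)|\tau_{t+j}$, which proves (5) and $L'\neq0$. ∎

For $t\in W_2$, let $\bar\tau_t$ be the least power of two that is at least
$$\max_{t-2K\le a<t\le b\le t+2K}\tau_a^{(b-t)/(b-a)}\,\tau_b^{(t-a)/(b-a)}.$$
Note that $\tau_t\le\bar\tau_t\le2^{B+1}$. The next procedure acts on one window.

**Refine($L'$):**

1) By linear programming, find $x'$ with $L'x'=0$ and $|x'-m|\le2^{3\Lambda}\bar\tau$ on $W_2$. If there is none, return.

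2) For each stretch, try every line $\ell$ whose values at the two ends of the stretch are integers in $[0,B+5\Lambda]$. The line *passes* if the set $\{t:|y_t-x'_t|\le2^{\ell(t)}\}$ is accepted in each cell of the stretch.

3) For each passing line with $\ell\ge7\Lambda$ on the middle cell $J$ of its stretch, run $\mathrm{Decode}(J,\ell+2\Lambda)$. Round each value to an integer within distance 1, and clip it to $[-2^B,2^B]$. Each resulting $\tilde x_t$ is a *claim*, with error bar $2^{\ell(t)-6\Lambda}$.

4) If some claim has error bar at most $\tau_t/2$ and $|\tilde x_t-m_t|\le2\tau_t$, choose one such claim. *Update* that record to $(\tilde x_t,\tau_t/2)$.

5) Call a stretch *low* if it has a passing line that is below $7\Lambda$ somewhere on its middle cell. If both sides have a low stretch, run Decode on the central cell with the constant line $17\Lambda$. *Report* the values, rounded to within 1.

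**Robust Holonomic Curve Fit Algorithm:**

INPUT: The scaled data $y$, with an outlier set satisfying (4).

DESIRED OUTPUT: Estimates with average error at most $60/\varepsilon$ outside a set of at most $\gamma N$ indices.

Set every record to $(0,2^{B+1})$. Run $\Phi=3(B+2)$ *phases*, each consisting of $q$ *rounds* of the following form.

1) Sample $\sigma$ windows independently and uniformly, and run Fit on them to get $L'$.
2) If $L'\ne0$, run Refine($L'$) on every window.
3) If at least $(1-\gamma/2)T$ windows reported in this round, output their reports, with zeros elsewhere, and halt.

At the end of each phase, replace every $\tau_t$ by $\min(2\tau_t,2^{B+1})$. If all phases end without an output, return Failure.

### F. Analysis

In a round with $L'\ne0$, let $A=UL=VL'$ be given by Lemma II.3. Call a window *regular* in this round if its center is tame for $L,L',V$ and $A$. At most $\beta T$ windows are not regular.

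If Refine finds $x'$, put $z=x-x'$. Then $Az=ULx-VL'x'=0$ on $W_2$ without its last $K$ points. In a regular window, Lemma II.6(b) gives lines $g_\nu$ for $z$, valid on $W_2$ shortened by $K$ at each end. Let $g=\max_\nu g_\nu$, with $g=-\infty$ if there are no lines.

**Lemma II.10.** *In a regular window, whatever its records, every claim is within its error bar of $x_t$, and every report has average error at most $60/\varepsilon$.*

*Proof.* We first show that every passing line $\ell$ satisfies
$$|z|\le2^{\ell+2\Lambda}\quad\text{on the middle cell of its stretch.}\tag{6}$$
We may assume $g\neq-\infty$. Since $g$ has fewer than $K$ breakpoints, it is linear on one of the $K$ cells to the left of the middle cell.

On that cell, $wz2^{-g}$ is within $2^{-18\Lambda}$ of a sparse $v$, by Lemma II.6(c). The core contains a block, so Lemma II.6(b) gives $\|v\|_\infty\ge2^{-\Lambda-2}$. Lemma II.7 now gives an inlier $t$ in the accepted set with $|z_t|\ge2^{g(t)-\Lambda-3}/M$. At this point we also have $|z_t|\le2^{\ell(t)}+1\le2^{\ell(t)+1}$. Hence $g(t)-\ell(t)\le2\Lambda$.

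There is such a point on the right as well. The convexity of $g-\ell$ proves (6).

By (6), Lemma II.8 applies in Step 3. Before rounding, the error at $t$ is at most
$$\frac{16M}{\varepsilon}\,2^{\ell(t)-7\Lambda}\le2^{\ell(t)-6\Lambda-1}.$$
Rounding adds at most 1 and clipping adds nothing. So the claim is within its error bar.

Next consider a passing line that makes a stretch low. It is nonnegative on the whole stretch, so it is at most $14\Lambda$ on the middle cell. By (6), $|z|\le2^{16\Lambda}$ there. By Lemma II.6(b), each $g_\nu$ is at most $17\Lambda$ at some point of that cell.

If this happens on both sides, then $|z|\le2^{17\Lambda}$ on the central cell. Lemma II.8 bounds the total error on its core by $(8/\varepsilon)(M2^{-\Lambda}+6M_0)\le56M_0/\varepsilon$. Rounding adds at most $M_0$. ∎

**Lemma II.11.** *Suppose that a window is regular, its records are true, and $L'$ fits it. Then* Refine *makes an update or a report.*

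*Proof.* We first show that Step 1 is feasible. Let $u=L'x$, so that $Vu=0$ on $W_3$. Lemma II.6(b) gives lines $h_\nu$ for $u$ on $W_3^-$, with slopes $\log r_\nu$. Let $P$ be the symbol of $L'$ at $c$. By (5), the truth of the records and Lemma II.5, for $t\in W_3$ and every $r>0$,
$$|u_t|\le4N^6|P|_r\max_{0\le j\le d}\tau_{t+j}r^{-j}.$$
Put $\ell_\nu=h_\nu-\log|P|_{r_\nu}$. Every block of $W_3^-$ contains a $t$ with $|u_t|\ge2^{h_\nu(t)-\Lambda}$. Therefore $2^{\ell_\nu}\le4N^62^\Lambda\tau$ at one of the points $t,\dots,t+d$.

For $t\in W_2$, apply this to the blocks $[t-2K,t-K)$ and $[t,t+K)$, and interpolate between the two points obtained. This gives $2^{\ell_\nu}\le4N^62^\Lambda\bar\tau$ on $W_2$.

On $W_3^-$, write $u$ as a sum of at most $K$ sequences, the $\nu$th bounded by $2^{h_\nu}$. Apply Lemma II.6(a) for $L'$ to each, and add the results. We obtain $e$ with $L'e=u$ and $|e|\le(2^{3\Lambda}-1)\bar\tau$ on $W_2$. So $x-e$ is feasible. For whichever $x'$ is found, we have
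$$|z|\le2^{3\Lambda+1}\bar\tau\quad\text{on }W_2.\tag{7}$$

The function $g^+=\max(g,0)$ has at most $K$ breakpoints. So it is linear on one of the $K+1$ left stretches. Let $\ell$ be the line equal to $\lceil g^+\rceil+1$ at the ends of that stretch. Then $g^++1\le\ell\le g^++2$ on the stretch.

Apply Lemma II.6(b) and (7) to a block on each side of the stretch. This gives $g^+\le B+4\Lambda+2$ on the stretch, so $\ell$ is tried in Step 2. Every inlier of the stretch has $|y_t-x'_t|\le|z_t|+1\le2^{\ell(t)}$. So $\ell$ passes, by Lemma II.7.

Suppose that the stretch is not low. Then $\ell$ produces claims, and $g^+$ equals some $g_\nu$ on the stretch. By Lemma II.6(b) and (7), some $t$ within $K$ of the center of the middle cell has $g_\nu(t)\le\log\bar\tau_t+4\Lambda+1$.

Let $a,b$ attain the maximum defining $\bar\tau_t$. Since $g_\nu$ is linear, one of the points $t'\in\{a,b\}$ has $g_\nu(t')\le\log\tau_{t'}+4\Lambda+2$. This point is in the core, and its claim has error bar
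$$2^{\ell(t')-6\Lambda}\le2^{4-2\Lambda}\tau_{t'}\le\tau_{t'}/2.$$
The claim is correct by Lemma II.10 and the record is true, so their values differ by at most $2\tau_{t'}$. Hence Step 4 makes an update.

The same argument applies on the right. If both stretches are low, Step 5 makes a report. ∎

**Lemma II.12.** *With probability at least $1-1/N$, the algorithm produces an output.*

*Proof.* Consider a run that completes all $\Phi$ phases. We first bound the number of false records. Define the *depth* of a record to be
$$\big\lceil\log\max(1,|m_t-x_t|/\tau_t)\big\rceil.$$
Initially all depths are zero. An update in a regular window leaves a true record, by Lemma II.10. Any other update raises a depth by at most 3, because it moves $m_t$ by at most $2\tau_t$ and halves $\tau_t$. There are at most $\beta T$ such updates per round.

A false record has $\tau_t<2^{B+1}$, so the doubling at the end of a phase lowers its depth by one. Let $F_i$ be the number of false records just before the $i$th doubling, with $F_0=0$. Depths are nonnegative, so
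$$\sum_iF_i\le3\beta qT\Phi.$$
Call phase $i$ *clean* if $F_{i-1}\le9\beta qT$. This is determined before the phase begins, and at least $2\Phi/3$ phases are clean. Throughout a clean phase, at most $10\beta qT$ records are false.

Call a round *successful* if $L'$ is nonzero and fits at least $(1-\gamma/8)T$ windows. We show that a round in a clean phase is successful with probability at least $1/2$, given the past.

By (2), with probability at least $3/4$, all sampled windows have true records and centers tame for $L$. Lemma II.9 then applies. It remains to pass from the sample to all windows.

In dimension $(d+1)^2$, any $k$ linear forms have at most $(2k+1)^{(d+1)^2}$ sign patterns. Once the signs of all $a'_j(t)$ are fixed, the conditions (5) are linear inequalities. So there are only $N^{O(d^2)}$ possibilities for the set of windows that an operator fits. The probability that some operator fits the sample but misses more than $\gamma T/8$ windows is at most $N^{O(d^2)}(1-\gamma/8)^\sigma\le1/N$. The round is thus successful with probability at least $3/4-2/N\ge1/2$.

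In a successful round of a clean phase, Lemma II.11 applies to at least $(1-\gamma/8-11\beta q)T\ge(1-\gamma/4)T$ windows. More than $\gamma T/2$ windows fail to report, since the algorithm does not halt. So at least $\gamma T/4$ windows make an update.

By the Azuma-Hoeffding inequality, the probability that there are $2\Phi q/3$ clean rounds and fewer than a quarter of the first $2\Phi q/3$ are successful is at most $e^{-\Phi q/12}\le1/N$. Outside this event, our run makes at least $\Phi q\gamma T/24\ge20nT\Phi$ updates.

Now sum $\log(2^{B+1}/\tau_t)$ over all records, of which there are at most $9nT$. The sum starts at zero and never exceeds $9nT(B+1)$. Each update raises it by one, and each doubling step lowers it by at most $9nT$. It therefore ends at a value of at least $11nT\Phi$, a contradiction. ∎

### G. Random errors

**Lemma II.13.** *Assumption (4) holds with probability at least $1-1/N$.*

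*Proof.* Fix a cell. Let $Z$ be the supremum of the left side of (4) over real $h$ with $\|\hat h\|_1\le1$. Symmetrization, Proposition II.2 and Hoeffding's inequality give
$$\mathbb EZ\le2\,\mathbb E\sup_h\big|\operatorname{avg}(\xi1_{\mathcal O}|h|)\big|\le4\,\mathbb E\max_f|\hat\xi(f)|=O\big(\sqrt{(\log M)/M}\big).$$
Since $|h|\le1$, changing the status of one index changes $Z$ by at most $1/M$. By the bounded differences inequality, $Z=O(\sqrt{(\log N)/M})\le\eta$ except with probability $N^{-2}$. Take a union bound over the cells. ∎

**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Let $d\ge1$, $0<\varepsilon,\gamma<1/2$, $0<\delta\le1$ and $N\ge(d/\varepsilon\gamma)^C$. Let $x\in[-1,1]^N$ have complexity $d$. Let each index be an outlier independently with probability at most $1/2-\varepsilon$, and let the rational vector $y\in[-1,1]^N$ satisfy $|y_t-x_t|\le\delta$ at all other indices.*

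*Given $y,d,\varepsilon,\gamma,\delta$, the Robust Holonomic Curve Fit Algorithm runs in time polynomial in $N$, $\log(1/\delta)$ and the bit length of the input. With probability at least $1-2/N$, it outputs $\tilde x$ such that some set $\mathcal G$ of at least $(1-\gamma)N$ indices satisfies*
$$\frac1{|\mathcal G|}\sum_{t\in\mathcal G}|\tilde x_t-x_t|\le\frac{60\,\delta}{\varepsilon}.$$

*Proof.* By Lemmas II.12 and II.13, with the stated probability (4) holds and there is an output. Let $\mathcal G$ be the union of the central cores of the regular windows that reported in the last round. It omits at most $(\gamma/2+\beta)N+10n\le\gamma N$ indices. Lemma II.10 gives the error bound, after we undo the scaling.

There are polynomially many rounds and lines. The linear programs are rational. The other convex programs need only additive accuracy $2^{-O(\Lambda)}$, so the ellipsoid method solves them with their constants evaluated to polynomially many bits. Only the records pass from one round to the next, and each has $O(B+1)$ bits. ∎

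## III. Exact recovery

With exact inliers, Theorem 1 and rounding give most terms exactly. To get the rest, we show that a recurrence observed on a short segment holds everywhere.

**Definition III.1.** *A sequence $x_1,\dots,x_N$ is* nonsingular of complexity $d$ *if there are $1\le k\le d$ and an operator $L=\sum_{j=0}^ka_j(t)S^j$ of complexity $d$ such that $(Lx)_t=0$ and $a_0(t)a_k(t)\ne0$ for all integers $1\le t\le N-k$.*

**Exact Holonomic Recovery Algorithm:**

INPUT: The data $y$, the parameters $d,\varepsilon$, and a bound $2^b$ on the absolute values of the numerators and denominators of $x$.

DESIRED OUTPUT: The sequence $x$.

1) Clip $y$ to $[-2^b,2^b]$. Apply Theorem 1 to $2^{-b}y$, with $\gamma=1/(60d^3)$ and $\delta=\varepsilon2^{-3b}/(200N)$.
2) Undo the scaling, and round each estimate to the nearest fraction with denominator at most $2^b$.
3) Cut the result into $\lfloor N/(6d^3)\rfloor$ segments of length $6d^3$. For each segment, compute the space $\mathcal L$ of operators of complexity $d$ that annihilate it at all $t$ with $[t,t+d]$ inside the segment.
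4) For each segment, solve for a sequence that extends it and is annihilated by all of $\mathcal L$ on $[1,N-d]$. Output the sequence obtained from a majority of the segments.

**Lemma III.2.** *Let $x$ be nonsingular of complexity $d$. If an operator $L'$ of complexity $d$ annihilates a segment of $x$ of length $6d^3$, then $L'x=0$ on $[1,N-d]$.*

*Proof.* Let $X_t=(x_t,\dots,x_{t+k-1})^{\mathsf T}$. For $1\le t\le N-k$ we have $X_{t+1}=Q(t)X_t$, where the companion matrix $Q(t)$ of $L$ is defined and invertible.

For a row vector $\psi$ over $\mathbb R(t)$, put $(\Theta\psi)(t)=\psi(t+1)Q(t)$. Let $e_j=\Theta^j(1,0,\dots,0)$. Whenever $t\ge1$ and $t+j\le N$, the vector $e_j$ has no pole at $t$, and $e_j(t)X_t=x_{t+j}$. So $\psi=\sum_ja'_je_j$ satisfies
$$(\Theta^i\psi)(t)X_t=(L'x)_{t+i}\qquad(t\ge1,\ t+i\le N-d).$$
We may assume $\psi\ne0$. Let $r\le k$ be maximal such that $\psi,\dots,\Theta^{r-1}\psi$ are independent over $\mathbb R(t)$. Their span $\mathcal R$ is closed under $\Theta$.

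For an integer $t$, let $\mathcal R_t$ be the set of values at $t$ of those members of $\mathcal R$ that have no pole there. These members form a saturated submodule over the local ring at $t$, and hence a direct summand. So $\dim\mathcal R_t=r$ for every $t$.

For $1\le t\le N-k$ we have $\mathcal R_{t+1}Q(t)\subseteq\mathcal R_t$, with equality by dimension. Thus, if $\mathcal R_tX_t=0$ holds for one $t\in[1,N-k+1]$, it holds for all of them.

After multiplication by $\prod_{i=0}^{2d-1}a_k(t+i)$, the entries of $\psi,\dots,\Theta^{r-1}\psi$ are polynomials of degree at most $3d^2$. Some $r\times r$ minor is a nonzero polynomial of degree at most $3d^3$. More than $3d^3$ indices $t$ have $[t,t+2d-1]$ inside the segment, so the minor is nonzero at one of them.

At this index the $r$ vectors span $\mathcal R_t$ and annihilate $X_t$. Hence $\mathcal R_tX_t=0$ throughout. Since $\psi(t)\in\mathcal R_t$ for $1\le t\le N-d$, the lemma follows. ∎

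**Theorem 2.** *There is an absolute constant $C'$ for which the following holds. Let $0<\varepsilon<1/2$ and $N\ge(d/\varepsilon)^{C'}$. Let $x\in\mathbb Q^N$ be nonsingular of complexity $d$, with numerators and denominators at most $2^b$ in absolute value. Let each index be an outlier independently with probability at most $1/2-\varepsilon$, and let $y\in\mathbb Q^N$ equal $x$ at all other indices. The Exact Holonomic Recovery Algorithm runs in time polynomial in $N$, $b$ and the input length. It outputs $x$ with probability at least $1-2/N$.*

*Proof.* For large $C'$, Theorem 1 applies. On $\mathcal G$, each unscaled error is at most $2^b\cdot60N\delta/\varepsilon<2^{-2b-1}$. Distinct fractions with denominators at most $2^b$ differ by at least $2^{-2b}$. So Step 2, carried out by continued fractions, is correct on $\mathcal G$. At most $N/(60d^3)$ entries are wrong, so a majority of the segments are entirely correct.

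For a correct segment, $x$ solves the linear system in Step 4, by Lemma III.2. Both $L$ and $S^{d-k}L$ lie in $\mathcal L$. So every solution is annihilated by $L$ on $[1,N-k]$. By nonsingularity, the segment determines such a solution in both directions, and the solution is $x$. ∎

## Appendix

*Proof of Lemma II.5.* Let $j_0$ and $j_1$ be the least and greatest $j$ with $a_j\not\equiv0$. The disc $|t-c|<\Delta$ contains no singular point. There the roots of $\tilde a(t,\cdot)$ are finite and simple, and hence are holomorphic functions of $t$. So
$$a(t,\zeta)=a_{j_1}(t)\,\zeta^{j_0}\prod_i(\zeta-\lambda_i(t)),$$
with at most $K$ holomorphic functions $\lambda_i$, possibly repeated. They do not vanish, because $a_{j_0}$ does not.

The image of $\ln\lambda_i$ contains no disc of radius greater than $\pi(K+1)$. Otherwise $\lambda_i$ would take each of infinitely many values $\zeta$ at least $K+1$ times. For each such value $a(\cdot,\zeta)$ would vanish identically, which forces $a=0$.

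Proposition II.1 therefore gives $|\lambda_i'/\lambda_i|=O(K/\Delta)$ on $|t-c|\le\Delta/2$. Each nonzero $a_j$ satisfies $|a_j'/a_j|\le2K/\Delta$ there. For $|t-c|\le100n^2$, it follows that $\lambda_i(t)/\lambda_i(c)$ and $a_j(t)/a_j(c)$ are both $1+O(Kn^2/\Delta)$. This proves the first assertion.

For $\zeta$ as in the lemma, $|\zeta-\lambda_i(c)|\ge|\lambda_i(c)|/(2n)$. Hence
$$\frac{\zeta-\lambda_i(t)}{\zeta-\lambda_i(c)}=1+O(Kn^3/\Delta)=1+O\Big(\frac1{C_0K}\Big).$$
Multiplying these factors and the ratio $a_{j_1}(t)/a_{j_1}(c)$ gives $|a(t,\zeta)|\le2|P(\zeta)|$ when $C_0$ is large. ∎
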